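# ON THE NUMBER OF SIMPLEX STEPS IN REGULAR SEMI-INFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simplex method, with the most violated constraint entering, for linear semi-infinite programs with index set in $R^k$. Suppose that the program has $k+1$ unknowns, $C^3$ data and a single interior active point, and meets Krein's condition and the usual second order regularity conditions. For every such program we construct a starting basis from which the error in the value after $t$ steps is at least $\exp(-Ct^{1/k})$, although no degeneracy or tie occurs. Thus linear convergence, which holds for $k=1$, fails for every $k\ge2$. The exponent is sharp: every nondegenerate run reaches the accuracy $\epsilon$ in $O(\log^k(1/\epsilon))$ steps. For regular programs with several active points we prove a polylogarithmic upper bound on nondegenerate runs.

## 1. Notations and preliminaries

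Let $S\subset R^k$ be compact, let $a:S\to R^n$ and $b:S\to R$ be continuous, and let $c\in R^n$.

**Program (P).** Find the least value of $c^Ty$ when

$$a(s)^Ty\ge b(s),\qquad s\in S. \tag{1}$$

A *basis* consists of $n$ points $p_i\in S$ with linearly independent $a(p_i)$ and nonnegative *weights* $x_i$ satisfying (2a) below. A simplex step uses the systems

$$\sum_i x_ia(p_i)=c, \tag{2a}$$

$$a(p_i)^Ty=b(p_i)\quad\text{for all } i, \tag{2b}$$

$$\sum_i\rho_ia(p_i)=a(s^*), \tag{2c}$$

where $s^*$ maximizes $b(s)-a(s)^Ty$. If this maximum is positive, $s^*$ replaces a point $p_j$ which minimizes $x_j/\rho_j$ among those with $\rho_j>0$. See [4], [5]. A sequence of bases so obtained is a *run*. It is *nondegenerate* if all its weights are positive. Arithmetic is assumed to be exact.

**Definition 1.** Program (P) is *regular* if

- i) $a(s)^Te>0$ on $S$ for some $e\in R^n$ (Krein's condition);
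- ii) for some $y^*$ the function $f=a^Ty^*-b$ is nonnegative and vanishes only at interior points $s_1,\dots,s_q$ of $S$, the data are $C^2$ near these points, and $f$ has a positive definite Hessian at each of them;
- iii) $c=\sum_jx_j^*a(s_j)$ with all $x_j^*>0$, the $a(s_j)$ are linearly independent, and together with the partial derivatives $\partial_la(s_j)$ they span $R^n$.

It is *fully regular* if in addition $n=q(k+1)$, so that these vectors form a basis of $R^n$. //

The vector $y^*$ is then optimal. If $y^t$ solves (2b) after $t$ steps, we put

$$\eta_t=\max_{s\in S}\{b(s)-a(s)^Ty^t\},\qquad g_t=c^Ty^*-c^Ty^t. \tag{3}$$

The gap $g_t$ is nonnegative and does not increase along a run.

Gustafson [5, Section 3] examines the systems (2) when $k=1$, $n=2q$ and the basis points form close pairs. He shows that divided differences remove the resulting ill-conditioning, and remarks that the analysis extends to $k>1$. We ask how the method itself behaves when the pairs become clusters of $k+1$ points.

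**Example 1.** Let $S$ be the unit ball, $a(s)=(1,s)$, $b(s)=-|s|^2$ and $c=(1,0)$. This program is fully regular with $q=1$. A basis is a simplex containing the origin, and $a(s)^Ty-b(s)=|s-z|^2-r^2$, where $z$ and $r$ are the circumcentre and circumradius. Hence $z$ enters, provided that it lies in $S$. For $k=1$ the method is bisection. //

For $k\ge2$ a cluster can also become flat, and then the next point is thrown far away. We shall show that this can be repeated on $k-1$ nested levels. For every fully regular $C^3$ program with $q=1$, the worst nondegenerate run then needs a number of steps of exact order $\log^k(1/\epsilon)$.

Earlier results point towards linear convergence. Under the Haar condition the one-point exchange algorithm converges linearly, and with more regularity quadratically [10]. Tang [12] treats nondegenerate runs in complex Chebyshev approximation, and Protasov and Kamalov [11] modify the exchange procedure for non-Chebyshev systems. Under second order conditions like ours, linear convergence is known in every dimension for a method which adds all violated local maxima [3], and for one-point insertion when the objective has a strongly convex term [9]. Theorem 2 shows that these results have no counterpart for the simplex method.

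The classical lower bounds [7], [1] concern families of finite programs of growing size. The bound for Kelley's method in [8, Section 3.3.2] is of order $\log(1/\epsilon)$ in fixed dimension. Our lower bound grows faster than this on a single, arbitrarily prescribed program of the above class.

Throughout, $C$ denotes positive constants which may depend on the program but not on $t$ or $\epsilon$.

## 2. An upper bound for the number of steps

In this Section (P) is regular, runs are nondegenerate, and $C$ does not depend on the run. We only require that the point selected at time $t$ violates (1) by at least $\eta_t/2$.

**Lemma 1.** Let $c^Ty\le c^Ty^*$, $d=y-y^*$ and $\eta=\max_S(b-a^Ty)$. Then

$$|c^Td|\le C\eta,\qquad |d|\le C(\eta+\sqrt\eta), \tag{4a}$$

$$|a(s)^Td|\le \tfrac12f(s)+C\eta,\qquad s\in S. \tag{4b}$$

*Proof.* The numbers $\alpha_j=a(s_j)^Td$ satisfy $\alpha_j\ge-\eta$ and $\sum x_j^*\alpha_j=c^Td\le0$. Hence $|\alpha_j|\le C\eta$ and $|c^Td|\le C\eta$.

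Let $G_j$ be the gradient of $a^Td$ at $s_j$. If $|d|\le1$, evaluate $f+a^Td\ge-\eta$ at $s_j-\tau G_j$, with $\tau>0$ small and fixed. This gives $|G_j|^2\le C\eta$, and iii) yields (4a). In particular $\eta\ge1/C$ when $|d|=1$. As $\eta$ is convex in $y$ and vanishes at $y^*$, we get $|d|\le C\eta$ when $|d|\ge1$.

Finally, $\min_j|s-s_j|^2\le Cf(s)$. Therefore $|a(s)^Td|\le C\eta+C\sqrt{\eta f(s)}$, which implies (4b). //

From i), (2) and (4a) we have at every time $t$

$$\sum_ix_i\le C,\qquad g_t=\sum_ix_if(p_i)\le C\eta_t. \tag{5}$$

A point *survives* the time interval $[t,t']$ if it belongs to all bases of that interval.

**Lemma 2.** Let $t<t'$ and $0<\beta\le\eta_\tau$ for $t\le\tau<t'$. Let $p_1,\dots,p_r$ be the points of the basis at time $t'$ which are not survivors, $x_l$ their weights at that time, and $t_1<\dots<t_r$ the times at which they were last selected. Then

$$\sum_{l=1}^rx_l\{\beta+f(p_l)\}\le C\max_l\Big[(g_{t_l}-g_{t'})\min\Big\{1,\frac{\beta+1}{\eta_{t_l}}\Big\}\Big]. \tag{6}$$

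*Proof.* The function $v_l=b-a^Ty^{t_l}$ vanishes at the survivors and at $p_1,\dots,p_{l-1}$, and $v_l(p_l)\ge\eta_{t_l}/2$. Its weighted sum over the basis at time $t'$ is $g_{t_l}-g_{t'}$. By (4b),

$$x_l\eta_{t_l}\le 2(g_{t_l}-g_{t'})+C\sum_{i>l}x_i\{f(p_i)+\eta_{t_l}\}.$$

Also by (4b), $f\le C\eta_{t_l}$ wherever $v_l\ge0$. The nondecreasing numbers $M_l=\beta+\max_{i\le l}f(p_i)$ therefore satisfy $M_l\le C\min\{\eta_{t_l},\beta+1\}$.

Multiply the displayed inequality by $M_l/\eta_{t_l}$. With $Q$ denoting the maximum in (6), we get

$$x_lM_l\le CQ+C\sum_{i>l}x_iM_i.$$

Downward induction on $l$ finishes the proof. //

Let now $0<\epsilon\le1/2$ and $L=\log_2(1/\epsilon)$.

**Lemma 3.** If $\eta_\tau\ge\epsilon$ on $[t,t']$ and at least $m$ points survive, then $t'-t\le CL^{n-m}$.

*Proof.* We use downward induction on $m$, the case $m=n$ being trivial. Fix a set $F$ of $m<n$ survivors. Cut $[t,t']$ into consecutive *phases*, each ending as soon as $F$ is its whole set of survivors, and a remainder. At least $m+1$ points survive the remainder, and also each phase without its last step. It is thus enough to show that there are at most $CL$ phases.

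Let $\kappa$ be the distance from $c$ to the span of $a(F)$. It is positive by nondegeneracy. Let $\beta$ be the least $\eta_\tau$ on $[t,t']$, attained at $t_*$, and put $U_\tau=g_\tau-g_{t_*}$. Since $y^{t_*}-y^\tau$ is orthogonal to $a(F)$, (4a) gives

$$|U_\tau|\le\kappa|y^{t_*}-y^\tau|\le C\kappa\eta_\tau/\epsilon. \tag{7}$$

Consider a phase ending at $\tau'$, with the notations of Lemma 2. We have $\kappa\le C\sum x_l$ and

$$U_{\tau'}=\sum_l x_l\{a(p_l)^Ty^{t_*}-b(p_l)\}.$$

By (4b), (6) and $\beta+1\le2\beta/\epsilon$, there is an $l$ with

$$|U_{\tau'}|+\kappa\beta\le C_1(U_{t_l}-U_{\tau'})\min\Big\{1,\frac{\beta}{\epsilon\eta_{t_l}}\Big\}. \tag{8}$$

If $\eta_{t_l}\le2C_1\beta/\epsilon$, then (7) gives $|U_{t_l}|\le C\kappa\beta/\epsilon^2$. Otherwise the term $U_{\tau'}$ on the right of (8) can be absorbed on the left, and (7) gives $|U_{\tau'}|\le C\kappa\beta/\epsilon^2$.

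Thus the decreasing quantity $u=U/(\kappa\beta)$ satisfies $|u|\le C/\epsilon^2$ somewhere in every phase, and hence throughout all phases but the first and last. By (8), each phase lowers $u$ by at least $(1+|u_{\tau'}|)/C$. It therefore lowers $\int_0^u(1+|v|)^{-1}dv$ by at least $1/C$. This integral has range $O(L)$ on $|u|\le C/\epsilon^2$. //

**Theorem 1.** Let (P) be regular. Every nondegenerate run reaches $\eta_t<\epsilon$ within $CL^{n-q+1}$ steps. If (P) is fully regular, $CL^{n-q}$ steps suffice.

*Proof.* Consider the initial part of the run on which $\eta_t\ge\epsilon$. By (5) and Lemma 3 with $m=0$, the gap falls below any fixed positive number in a bounded number of steps. We may thus assume that it is small.

Assign each basis point to the nearest $s_j$, and let $m_j$ be the total weight of this cluster. By (5), the weighted sum of the squared distances to the $s_j$ is at most $Cg_t$. Hence (2a) and iii) give $|m_j-x_j^*|\le C\sqrt{g_t}$. So $m_j\ge2\lambda$ for a fixed $\lambda>0$.

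For an interval $[t,t']$ put $\Delta=g_t-g_{t'}$, and let $X$ be the total weight at time $t'$ of the points which are not survivors. Lemma 2 with $\beta=\max\{\epsilon,g_{t'}/C\}$ gives

$$X(\epsilon+g_{t'})+\sum_{l=1}^rx_lf(p_l)\le C\Delta. \tag{9}$$

Cut the run into shortest intervals with at most $q-1$ survivors, and a remainder. Each piece has $O(L^{n-q})$ steps by Lemma 3. In each complete interval some cluster has no survivor, so $X\ge2\lambda$ and $g+\epsilon$ decreases by a fixed factor. Hence there are $O(L)$ intervals, and only $O(1)$ once $g\le\epsilon$. This proves the first assertion.

For the second, it remains to count the steps until $g\le\epsilon$. We now cut into shortest intervals with at most $q$ survivors. These have $O(L^{n-q-1})$ steps, so it suffices to prove $g_{t'}\le C\Delta$ for each of them. If $X\ge\lambda$, this follows from (9).

Otherwise each cluster has exactly one survivor, of weight at least $\lambda$. Taylor expansion of (2a) and full regularity give

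$$\Big|\sum_{i\text{ in cluster }j}x_i(p_i-s_j)\Big|\le Cg_{t'}.$$

By (9) and Cauchy's inequality, the survivor lies within $C(g_{t'}+\sqrt\Delta)$ of $s_j$. Then (5) and (9) give $g_{t'}\le C(g_{t'}^2+\Delta)$. Since $g_{t'}$ is small, the claim follows. //

## 3. Nested simplices

The lower bound will be obtained by running Example 1 backwards. A point which enters as a circumcentre is equidistant from all older points, and this suggests the next definition. Such simplices also occur in the study of iterated circumcentres [6], where the oldest point is always the one removed.

**Definition 2.** An ordered simplex $p_0,\dots,p_m$ in $R^m$ is *nested* if each $p_l$ has the same distance $d_l$ from all of $p_0,\dots,p_{l-1}$. //

Let $w_l>0$ be the height of $p_l$ above the affine hull of its predecessors. Let $r_l$ be the circumradius of $p_0,\dots,p_l$ and $\rho^l$ the barycentric coordinates of their circumcentre. Since $p_l$ lies directly above the preceding circumcentre, we have $r_0=0$, $\rho^0=(1)$ and

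$$d_l^2=r_{l-1}^2+w_l^2,\qquad r_l=\frac{d_l^2}{2w_l}, \tag{10a}$$

$$\rho^l=\Big(\frac{r_l}{w_l}\rho^{l-1},\ 1-\frac{r_l}{w_l}\Big). \tag{10b}$$

The heights may be any positive numbers, and they determine the simplex up to congruence.

**Definition 3.** A *state* $u$ of dimension $m$ is a nested simplex with a marked point $\sum x_ip_i$, $\sum x_i=1$, taken up to congruence. Its *size* is the largest of the numbers $w_l$, $1/w_l$, $1/x_i$ if all $x_i>0$, and is infinite otherwise. //

The *truncation* $\pi u$ is obtained by deleting $p_m$ and projecting the marked point orthogonally onto the hull of the other vertices. Its weights are $x_i+x_m\rho_i^{m-1}$. Put $\xi_m=x_mw_m$. As coordinates of $u$ we use those of $\pi u$ followed by $w_m,\xi_m$. Distances between states refer to these coordinates.

Let $u'$ be a state, with its quantities marked by primes. For $1\le j\le m$ we define $u=\Phi_ju'$ by putting $r_m=d_m'$ and

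$$d_l=d'_{l-1},\quad w_l=\frac{d_l^2}{2r_l},\quad r_{l-1}=(d_l^2-w_l^2)^{1/2},\qquad l=m,\dots,j+1, \tag{11a}$$

$$w_j=r_j+(r_j^2-r_{j-1}'^{\,2})^{1/2},\qquad w_l=w_l'\quad(l<j), \tag{11b}$$

$$x=\bar x'+x_m'\rho^m. \tag{11c}$$

The bar means that the last component is deleted and a zero is inserted in position $j$. For $j=0$ we use the heights of the case $j=1$, together with (11c).

**Lemma 4.** Each $\Phi_j$ is smooth and defined on all states. If we delete $p_j$ from $\Phi_ju'$, append the circumcentre and keep the marked point, we obtain $u'$.

*Proof.* We have $r_m>r'_{m-1}$. If $r_l>r'_{l-1}$, then (11a) gives $w_l<w'_{l-1}$ and hence $r_{l-1}>r'_{l-2}$. Thus all radicands are positive, and the numbers defined by (11) satisfy (10a).

The distances between the remaining vertices are those of $u'$, and the circumcentre has distance $d'_m$ from all of them. Formula (11c) says that the marked point is unchanged. The case $j=0$ follows from the symmetry between $p_0$ and $p_1$. //

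In particular, $\Phi_m$ preserves $\pi u$ and $\xi_m$, and gives

$$w_m=w_m'+(w_m'^{\,2}+r_{m-1}^2)^{1/2}. \tag{12}$$

We shall use the fact that a continuous semialgebraic function on a closed semialgebraic set has at most polynomial growth [2, Proposition 2.6.2]. Adjoin the numbers $1/w_l$ as coordinates. It follows that at and near states of size $\Lambda^{O(1)}$, $\Lambda\ge2$, all the above maps and changes of coordinates are bounded by $\Lambda^{O(1)}$, together with their first derivatives.

## 4. Slowly convergent runs

One step in dimension $m-1$ can be imitated by many steps in dimension $m$. The last vertex approaches the opposite facet by repeated halving, until a point enters just above the circumcentre of that facet. The simplex is now almost flat. Its circumcentre is remote, and its entry completes the exchange within the facet and restarts the halving.

To iterate this device, the construction must tolerate errors. We therefore formulate it as a game in reversed time.

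Fix $0<\gamma\le1$, $B>0$ and integers $J>\nu_0$, and put $\Lambda_\nu=2^{\gamma\nu}$. We begin by naming a state with the *label* $J$. In each move, if the current state $u'$ has label $\nu'$, we name one of the states $\Phi_ju'$ and give it the label $\nu'$ or $\nu'-1$. Whenever a state with label $\nu$ is named, an opponent selects the new current state within distance $2^{-\nu}\Lambda_\nu^{-B}$ of it. The game ends at the first state with label $\nu_0$.

**Lemma 5.** For each $m\ge1$ there are $A,B$ with the following property. For each $\gamma$ there is a $C$ such that, for all large $\nu_0$ and all $J>\nu_0$, we can play in dimension $m$ so that

- a) every current state with label $\nu$ has size at most $\Lambda_\nu^A$, when $2^{-\nu}$ is the unit of length;
- b) the label $\nu$ occurs at most $C\nu^{m-1}$ times and, if $\nu_0<\nu<J$, at least $\nu^{m-1}/C$ times.

*Proof.* For $m=1$ take $A=B=1$. Start with $w_1=2^{-J}$, $x_1=2/3$, always apply $\Phi_0$, and always lower the label. This map doubles $w_1$ and replaces $x_1$ by $1-x_1/2$. Since $\sum_{\nu\ge\nu_0}\Lambda_\nu^{-1}$ is small, $2^\nu w_1$ stays in $[1/2,2]$ and $x_1$ in $[1/2,4/5]$.

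Let $m\ge2$, and let $A,B$ belong to dimension $m-1$. We shall choose a large $H$, then the new exponents $A',B'$, and finally $\nu_0$. Exponents written $O(1)$ do not depend on $H$ or $\gamma$.

Put $\mu_\nu=2^{-\nu}\Lambda_\nu^{-H}$. For a state $u$ with label $\nu$, let $\theta$ be the last weight of $\pi u$ and set

$$W=\frac{\theta d_{m-1}^2}{2(\xi_m+2\mu_\nu)}.$$

Call $u$ *ready* if

$$\mu_\nu/\Lambda_\nu\le\xi_m\le\Lambda_\nu\mu_\nu,\qquad 1\le W/w_m\le2+\Lambda_\nu^{-2}. \tag{13}$$

We play in blocks, each leading from one ready state to the next. The truncations of the ready states will follow the strategy for dimension $m-1$. We extend the first state of that strategy by $\xi_m=2\mu_J$ and $w_m=2W/3$. For large $B'$ the result is ready whatever the opponent does.

*The first move of a block.* Let $u'$ be ready with label $\nu'$, and let $\theta,W$ refer to $u'$. Use $2^{-\nu'}$ as unit of length, and write $\Lambda=\Lambda_{\nu'}$, $\mu=\Lambda^{-H}$, $R=d'_{m-1}$.

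At $v'=\pi u'$ the strategy for dimension $m-1$ prescribes an index $j<m$ and a label $\nu$. The whole block receives this label. Both $v'$ and $v=\Phi_jv'$ have size $\Lambda^{O(1)}$ by a). Denote their weights by $\chi'$ and $\chi$.

We name $u=\Phi_ju'$. Write $\approx$ for equality up to an error at most $\Lambda^{-2H+O(1)}$. By (13), $w'_m=\Lambda^{H+O(1)}$ and $x'_m\approx0$, so $x_i'\approx\chi_i'$ for $i<m$. From (11a),

$$r_m/w'_m\approx1,\qquad w_m=\frac{R^2}{2r_m}=\Lambda^{-H+O(1)},\qquad r_{m-1}\approx R.$$

The remaining formulas (11a), (11b) are those defining $v$, with $r_{m-1}$ in place of $R$. So $w_1,\dots,w_{m-1}$ and $\rho^{m-1}$ agree with those of $v$ in the sense of $\approx$. Further,

$$x'_m\frac{r_m}{w_m}\approx\frac{2\xi'_mw'_m}{R^2}=\theta\varphi,\qquad\text{where }\ \varphi=\frac{w'_m}{W}\cdot\frac{\xi'_m}{\xi'_m+2\mu}.$$

By (13), $1/(9\Lambda)\le\varphi\le1-1/\Lambda$. Now (10b), (11c) and $\chi\approx\bar\chi'+\theta\rho^{m-1}$ give

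$$x_m\approx\theta(1-\varphi),\qquad x_i\approx(1-\varphi)\bar\chi'_i+\varphi\chi_i\quad(i<m). \tag{14}$$

For large $H$, all weights of $u$ are therefore at least $\Lambda^{-O(1)}$. Also $x_i+x_m\rho_i^{m-1}\approx\chi_i$, so $\pi u\approx v$. Finally

$$\xi_m=x_mw_m=\frac W{w'_m}(\xi'_m+2\mu)-\xi'_m+O(\Lambda^{-3H+O(1)}),$$

and (13) gives

$$\tfrac32\mu\le\xi_m\le\xi'_m+\tfrac92\mu. \tag{15}$$

*The other moves of a block.* We apply $\Phi_m$ as long as

$$2w_m+r_{m-1}\le(1-\Lambda^{-3})W,$$

where $W=\Lambda^{H+O(1)}$ now refers to the current state. These moves preserve the truncation and $\xi_m$. By (12), the first of them makes $w_m$ comparable with $r_{m-1}$, and each later one multiplies $w_m$ by a factor between $3/2$ and $4$. Their number is thus of exact order $\log\Lambda$, that is, of order $\nu$.

After each of these moves $x_m\le\Lambda^{-H+O(1)}$, so the other weights are close to those of the truncation. When we stop, the second condition in (13) holds.

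During the block the opponent displaces the truncation and $\xi_m$ by $O(\Lambda^{-B'}\log\Lambda)$ in total, and $w_m$ by $O(\Lambda^{-B'})$ in each move. For large $B'$ the preceding conclusions persist, with (15) replaced by

$$\mu\le\xi_m\le\xi'_m+5\mu.$$

For large $H$ and $B'$, all truncations in the block lie within $\Lambda^{-B}$ of $v$. They are therefore legal replies in dimension $m-1$ and satisfy a). It follows that all states in the block have size at most $\Lambda^{2H+O(1)}$, which proves a) for a suitable $A'$.

It remains to check the first condition in (13) at the end of the block. In the original units, $\xi_m\ge\mu_{\nu+1}\ge\mu_\nu/\Lambda_\nu$. Adding the increments over all blocks so far, and using b) in dimension $m-1$, we get

$$\xi_m\le C\sum_{i\ge\nu}i^{m-2}\mu_i\le C\nu^{m-2}\mu_\nu\le\Lambda_\nu\mu_\nu.$$

Thus the last state is ready. Every move in dimension $m-1$, except the final one, has been replaced by a number of moves of order $\nu$. This proves b). //

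The tolerance in Lemma 5 also lets us pass from Example 1 to general data.

**Theorem 2.** Let (P) be fully regular with $q=1$, and let $a,b$ be $C^3$ near $s_1$. Every neighbourhood of $s_1$ contains an infinite nondegenerate run, with all entering and leaving points uniquely determined, such that

$$g_t\ge\exp(-Ct^{1/k}),\qquad t\ge1.$$

Here $C$ may depend on the run. Conversely, every nondegenerate run satisfies $g_t\le C\exp(-t^{1/k}/C)$.

*Proof.* The last assertion follows from Theorem 1 and (5), since $n-q=k$.

*Normalization.* By a linear change of $y$ and a local $C^3$ change of the variable $s$, we arrange that $s_1=0$, $c=x_1^*(1,0)$ and

$$a(s)=\omega(s)(1,s),\qquad\omega(0)=1,\qquad F(s)=f(s)/\omega(s)=|s|^2+O(|s|^3).$$

Near $0$, the functions $a^Ty-b$ are exactly the products $\omega G$ with $G-F$ affine. A small simplex is a basis with positive weights exactly when $0$ is in its interior. Put

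$$\Psi(z,s)=\frac{F(s)-F(z)-\nabla F(z)^T(s-z)}{1-\nabla\log\omega(z)^T(s-z)}=|s-z|^2\{1+O(|s|+|z|)\}. \tag{16}$$

Suppose that $z$ and a basis lie near $0$, and that $\Psi(z,p_i)$ has the same value $\eta$ at all basis points. Then

$$G(s)=\{1-\nabla\log\omega(z)^T(s-z)\}\{\Psi(z,s)-\eta\}$$

differs from $F$ by a small affine function and vanishes on the basis. Hence $\omega G=a^Ty-b$, where $y$ solves (2b) and is close to $y^*$. This function is strictly convex near $0$, positive on the rest of $S$, and negative and stationary at $z$. So $z$ is the unique entering point. If replacing $p_j$ by $z$ again gives positive weights, then $p_j$ is the unique leaving point.

*A backward step.* Call a simplex $\Psi$-*nested* if, for each $l$, the value $\Psi(p_l,p_i)$ is the same for all $i<l$. We follow Lemma 5 with $m=k$, and place every state in $R^k$ with its marked point at $0$. We use the unit $2^{-\nu}$ and write $\Lambda=\Lambda_\nu$. Constant factors arising from a change of label are absorbed in powers of $\Lambda$.

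All vertices have norm $\Lambda^{O(1)}$. On that range, by (16), the rescaled $\Psi$ differs from the squared distance by at most $\Lambda^{O(1)-1/\gamma}$.

We maintain a $\Psi$-nested simplex $q_0,\dots,q_k$ whose vertices lie within $\Lambda^{E-1/\gamma}$ of those of the current state. We choose $E$ large and then $\gamma$ small. The exponents $O(1)$ depend on neither.

If the strategy prescribes $j\ge1$, we seek a point $p$ satisfying the $k$ equations

$$\Psi(p,q_i)=\Psi(p,q_0)\quad(0<i<j),\qquad \Psi(q_l,p)=\Psi(q_l,q_0)\quad(j\le l\le k). \tag{17}$$

We then insert $p$ in position $j$ and delete $q_k$. For $j=0$ we use the equations for $j=1$ and put $p$ first. The new simplex is $\Psi$-nested, and $\Psi(q_k,\cdot)$ is constant on it.

To solve (17), first replace $\Psi$ by the squared distance and the $q_i$ by the vertices of the current state. By Lemma 4, a solution is the vertex $p_j$ of the named state $p_0,\dots,p_k$. Let $z$ be the circumcentre of that state. The rows of the Jacobian are nonzero multiples of

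$$p_i-p_0\ \ (0<i<j),\qquad p_l-p_j\ \ (l>j),\qquad z-p_j.$$

A linear function annihilating them has one value on $p_0,\dots,p_{j-1}$ and one value on $p_j,\dots,p_k,z$. These values coincide, because $\sum_{i<j}\rho_i^k>0$ by (10b). Hence the function is zero and the Jacobian is nonsingular. By the growth principle of Section 3, its inverse is bounded by $\Lambda^{O(1)}$.

The true equations differ from these quadratic ones by a continuous error of size at most $\Lambda^{E+O(1)-1/\gamma}$. The Newton map with the Jacobian frozen at $p_j$ therefore takes a ball about $p_j$, of radius $\Lambda^{E+O(1)-1/\gamma}$, into itself. Brouwer's theorem gives a solution of (17) in this ball.

The new simplex thus has heights at least $\Lambda^{-O(1)}$. Being $\Psi$-nested, it satisfies the equations of Definition 2 up to $\Lambda^{O(1)-1/\gamma}$, independently of $E$. Move each vertex in turn, parallel to the hull of its predecessors, to the position above their circumcentre. Each correction solves a linear system with inverse bounded by $\Lambda^{O(1)}$. We obtain a nested simplex within $\Lambda^{O(1)-1/\gamma}\le\Lambda^{E-1/\gamma}$ of the $\Psi$-nested one.

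We let this nested simplex be the opponent's reply, which is legal for small $\gamma$. The first $\Psi$-nested simplex is obtained by the same fixed point argument, adjusting the vertices of the first named state one after another.

*The run.* For small $\gamma$ and large $\nu_0$, the simplices with label $\nu$ lie within $2^{-\nu/2}$ of $0$ in the original units. Their heights are at least $2^{-\nu}\Lambda_\nu^{-A}/2$, and the barycentric coordinates of $0$ are at least $\Lambda_\nu^{-A}/2$. Read in reverse, the play is therefore a nondegenerate run without ties, starting at the label $\nu_0$.

Let $J\to\infty$. By these bounds and a diagonal argument, we may assume that for each $t$ the simplices converge, and that the labels $\nu(t)$ and the leaving positions become constant. The bounds and the equations (17) pass to the limit, so we obtain an infinite run of the same kind.

By Lemma 5 b),

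$$t\ge C^{-1}\sum_{\nu_0<\nu<\nu(t)}\nu^{k-1},$$

so $\nu(t)\le Ct^{1/k}$. By (5) and the bounds on the heights and weights, $g_t\ge2^{-C\nu(t)}$. //

## 5. Consequences for discretized programs

In [5] the entering point is sought on a finite grid $T\subset S$. We say that $T$ has *roughness* $h$ if every point of $S$ is within $h$ of $T$. The quantities (3) still refer to the whole of $S$.

**Corollary.** Let the assumptions of Theorem 2 hold, and let $T$ have sufficiently small roughness $h$.

- a) Every nondegenerate run on $T$ reaches $\eta_t\le Ch^2$ within $C\log^k(1/h)$ steps.
- b) One can add $O(\log^k(1/h))$ points to $T$ so that some nondegenerate run needs at least $C^{-1}\log^k(1/h)$ steps even to reach $g_t\le h$.

*Proof.* If $\eta_t$ is below a small constant, Lemma 1 shows that the maximum in (3) is attained near $s_1$, where the gradient vanishes. The grid then loses at most $Ch^2$. Otherwise $1+|y^t|\le C\eta_t$, and by uniform continuity the grid loses at most $\eta_t/2$. So Theorem 1 applies as long as $\eta_t\ge Ch^2$, which proves a). For b), add the points of an initial segment of the run in Theorem 2. //

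The same run limits the use of divided differences when $k\ge2$. In Example 1, the direct analogue of the matrix in [5, (16)] has the columns $a(p_0)$ and $\{a(p_l)-a(p_0)\}/|p_l-p_0|$. Its determinant is at most $w_k/d_k$ in modulus. This tends to zero at the flat simplices which begin the blocks of Lemma 5. Hence its condition number is unbounded along the run, whereas it is bounded for $k=1$.

The starting bases of Theorem 2 are special. We make no claim of slow convergence for typical starting bases or for equidistant grids. For $q>1$ we do not know whether the exponents in Theorem 1 are sharp.
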